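# CONSTANT OR ALMOST EVERYTHING: THE GRAPHLET SIZE NEEDED TO SIMULATE GRAPHLET MPNNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counting a graphlet at the edges of a graph can make Message-Passing Neural Networks (MPNNs) stronger than counting it at the vertices. We determine how large vertex-graphlets must be to close this gap. We consider local counting conditions, which include homomorphisms, subgraphs and induced subgraphs. For every fixed finite set of edge-graphlets, the size needed on graphs with at most $n$ vertices is either bounded or at least $n-O(n/\log n)$, whereas size $n$ always suffices. An explicit criterion separates the two cases, and the triangle already falls in the second. The same dichotomy holds when graphlet-induced neighborhoods, taken with multiplicities, are simulated by vertex and edge features. This answers an open question on the power of such neighborhoods.

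## 1 INTRODUCTION

Bouritsas et al. (2021) and Barceló et al. (2021) strengthened MPNNs by supplying them with counts of small rooted graphs, or graphlets. The Graphlet MPNNs of Anonymous (2022) cover three uses of such counts: as vertex features, as edge features, and to extend the neighborhoods over which messages travel. The first two uses are known to differ:

**Proposition 1** (Anonymous, 2022)**.** There are two vertices that are distinguished by an MPNN with 4-cycle subgraph counts on the edges, but by no MPNN with 4-cycle subgraph counts on the vertices.

This comparison uses the same graphlet on both sides. It leaves open that edge-graphlets are a mere convenience, replaceable by somewhat larger vertex-graphlets. Whether extended neighborhoods go beyond edge features is posed as an open question in the same work.

Other models have been separated from every *fixed* finite set of vertex-graphlets. Barceló et al. (2021) did so for the two-dimensional Weisfeiler-Leman test, and ten Cate et al. (2026) for vertex classification by deep homomorphism networks. At the other extreme, graphlets with $n$ vertices identify every $n$-vertex graph. The closest result at that scale is due to Nýdl (1992): for each $\alpha<1$ there are arbitrarily large non-isomorphic $n$-vertex graphs with the same counts of subgraphs on at most $\alpha n$ vertices. His theorem concerns unrooted counts and the full isomorphism problem, and involves no message passing.

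How far, then, can Proposition 1 be pushed? We show that it can be pushed almost to the trivial limit. Matching MPNNs that only know the *number of triangles on each edge* takes vertex-graphlets with $n-O(n/\log n)$ vertices, under any local counting conditions and with any number of layers. Moreover, no fixed set of locally counted edge-graphlets has an intermediate cost, such as $\log n$, $\sqrt n$ or $n/2$.

## 2 SIMULATING GRAPHLET MPNNS

We first recall how graphlets are counted and used, and then define the cost of a simulation. Graphs are finite, simple and unlabeled. The *size* of a graph is its number of vertices, and $[t]:=\{1,\dots,t\}$.

**Local counting conditions.** A *vertex-graphlet* is a graph with one root. A *pair-graphlet* has two roots $r_1,r_2$, which may coincide, and it is an *edge-graphlet* if they are adjacent. Graphlets need not be connected. For a graphlet $Q$ and a condition $\psi$, let $\#\psi(Q,G^{\bar v})$ be the number of mappings $V_Q\to V_G$ that send the roots to $\bar v$ and satisfy $\psi$.

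We call $\psi$ *local* if, for each $Q$, it depends only on which pairs of vertices of $Q$ have equal images and which have adjacent images. Homomorphisms ($\mathsf{hom}$), subgraph isomorphisms ($\mathsf{sub}$) and induced subgraph isomorphisms ($\mathsf{ind}$) are local. Some restriction of this kind is necessary, since an arbitrary condition on a one-vertex graphlet could test any property of $G$.

The following is standard (Lovász, 2012; Curticapean et al., 2017).

**Lemma 2.** For local $\psi$ there is an expansion $\#\psi(Q,G^{\bar v})=\sum_F c_F\,\mathsf{hom}(F,G^{\bar v})$, valid for all $G$ and $\bar v$. The $c_F$ are non-zero, and the $F$ are pairwise non-isomorphic graphlets no larger than $Q$. If $\bar v$ ranges only over edges, all $F$ can be taken to be edge-graphlets.

Given a finite set $\mathcal Q$ of graphlets, fix an expansion for each member. The graphlets $F$ that occur form the *support* of $\mathcal Q_\psi$. For edge features we use expansions into edge-graphlets. Our proofs apply to any choice of expansions, so the criteria below do not depend on that choice.

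**Graphlet MPNNs.** A $(\mathcal P_\varphi,\mathcal Q_\psi)$-MPNN starts from vertex embeddings $\ell^{(0)}(v):=(\#\varphi(P,G^v))_{P\in\mathcal P}$ and edge labels $\ell(v,u):=(\#\psi(Q,G^{v,u}))_{Q\in\mathcal Q}$. Each layer computes $\ell^{(d+1)}(v)$ as an arbitrary function of

$$\ell^{(d)}(v)\quad\text{and}\quad\{\!\{(\ell^{(d)}(u),\ell(v,u))\mid u\in N_G(v)\}\!\}.$$

The graph embedding is an arbitrary function of the multiset of final vertex embeddings. An MPNN without graphlets is *plain*.

For a set $\mathcal Q$ of pair-graphlets, an $\text{MPNN}^{+\mathcal Q_\psi}$ is a plain MPNN whose layers also receive one further multiset for each $Q\in\mathcal Q$. In it, every $u\in V_G$ contributes $\#\psi(Q,G^{v,u})$ copies of $\ell^{(d)}(u)$. These are the neighborhoods with multiplicities of Anonymous (2022, Appendix A.3), with the ordinary neighborhood kept available separately.

**Simulation cost.** Let $\mathcal V_k$ be the class of Graphlet MPNNs that use only vertex-graphlets of size at most $k$, each with any local condition. Define $\mathcal E_k$ in the same way, allowing both vertex- and edge-graphlets. A class *simulates* another *up to size $n$* if any two graphs of size at most $n$ that are distinguished by a member of the second class are distinguished by a member of the first. We define:

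- $\mathsf{vcost}_{\mathcal Q_\psi}(n)$ as the least $k$ such that $\mathcal V_k$ simulates $(\emptyset,\mathcal Q_\psi)$-MPNNs up to size $n$; and
- $\mathsf{ecost}_{\mathcal Q_\psi}(n)$ as the least $k$ such that $\mathcal E_k$ simulates $\text{MPNNs}^{+\mathcal Q_\psi}$ up to size $n$.

Both costs are at most $n$, because the induced counts of all vertex-graphlets of size at most $n$ determine these graphs up to isomorphism.

## 3 SIMULATION COST OF GRAPHLET MPNNS

Vertex features can replace an edge-graphlet whose root edge is a *bridge*, that is, lies on no cycle. We first describe the analogous notion for pair-graphlets, and then state our results.

**Tame graphlets.** A *chain* is obtained from disjoint edge-graphlets $F_1,\dots,F_s$, $s\ge1$, by identifying the second root of each with the first root of the next. Its roots are the first root of $F_1$ and the second root of $F_s$. A pair-graphlet is *tame* if it is a chain, if its roots coincide, or if its roots lie in different components. For example, the 4-cycle rooted at opposite corners is not tame.

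**Main results.** Let $\psi$ be local, and let $\mathcal Q$ be a finite set of graphlets of size at most $q$, where $q\ge2$. Hidden constants depend only on $q$.

**Theorem 3.** Let $\mathcal Q$ consist of edge-graphlets.

- If the root edge of every graphlet in the support of $\mathcal Q_\psi$ is a bridge, then $\mathsf{vcost}_{\mathcal Q_\psi}(n)\le q$ for all $n$.
- Otherwise, $\mathsf{vcost}_{\mathcal Q_\psi}(n)\ge n-O(n/\log n)$.

**Theorem 4.** Let $\mathcal Q$ consist of pair-graphlets.

- If every graphlet in the support of $\mathcal Q_\psi$ is tame, then $\mathsf{ecost}_{\mathcal Q_\psi}(n)\le q$ for all $n$.
- Otherwise, $\mathsf{ecost}_{\mathcal Q_\psi}(n)\ge n-O(n/\log n)$.

For the usual conditions, the expensive case is the rule.

**Corollary 5.** A single connected edge-graphlet $Q$ falls in the second case of Theorem 3

- under $\mathsf{hom}$, if and only if its root edge lies on a cycle;
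- under $\mathsf{sub}$, if and only if it is not a star $K_{1,s}$, $s\ge1$; and
- under $\mathsf{ind}$, if and only if it has at least three vertices.

The 4-cycle rooted at opposite corners falls in the second case of Theorem 4 under all three conditions.

The last statement answers the open question mentioned earlier. Neighborhoods defined by non-adjacent roots distinguish graphs that edge features do not, even when those features count graphlets almost as large as the graph.

Both lower bounds follow from a finer statement, by taking $t=\lfloor\frac12\log_2n\rfloor$.

**Theorem 6.** There is a constant $C=C(q)$ such that the following holds for all integers $t\ge3$ and $n\ge Ct^22^t$. In the second case of Theorem 3, there are graphs $G$ and $H$ of equal size at most $n$, and of maximum degree at most $C2^t$, that are

- distinguished by an $(\emptyset,\mathcal Q_\psi)$-MPNN with at most $C(2^t+\log_2 n)$ layers; and
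- not distinguished by $\mathcal V_k$ for any $k\le(1-C/t)n$.

In the second case of Theorem 4, the same holds with $\text{MPNN}^{+\mathcal Q_\psi}$ and $\mathcal E_k$.

**The construction.** Almost all vertices of $G$ and $H$ lie on long paths, grouped in bundles of $t$ paths of different lengths. At either end of a bundle, the lengths put the endpoints in an order, and a gadget records the sign of this order. Multiplying over the bundles gives a left bit and a right bit. A plain MPNN can compute both.

A homomorphism from a graphlet of size $(1-C/t)n$, however, fails to traverse two paths of some bundle. Exchanging their left ends flips only the left bit, and exchanging their right ends flips only the right bit. So the *same* paths hide two independent bits. This is what defeats roots and message passing together: a vertex may know one bit, but the counts at that vertex remain blind to the other. Finally, a constant-size link between the two sides lets the stronger model compare the bits, while the weaker model cannot.

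Hiding a difference behind long paths is a familiar device in reconstruction from small subgraphs (Nýdl, 1992; Spinoza & West, 2019). Our multiplication gates and one of our links are the gadgets of Cai et al. (1992), whose homomorphism counts were studied by Roberson (2022). Analyzing a count through its support follows Curticapean et al. (2017). Complete proofs are in the appendix.

## 4 LOOKING FURTHER

We end with two more consequences of the construction, and two questions.

**Other uses of graphlets.** The *$k$-graphlet degree vector* of a vertex lists its induced counts for all vertex-graphlets of size at most $k$.

**Proposition 7.** For all large $n$ there is a $k\ge n-O(n/\log n)$ for which each of the following holds for some pair of graphs of size at most $n$.

1. A plain MPNN distinguishes the graphs, but they have the same multiset of $k$-graphlet degree vectors.
2. A plain MPNN that additionally aggregates over the *set* of vertices at distance two distinguishes the graphs, but $\mathcal E_k$ does not.

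The first item shows that graphlets without message passing are just as far from simulating plain MPNNs. The second shows that extended neighborhoods can be this expensive even without multiplicities.

**Depth and error term.** For each $\varepsilon>0$, a constant $t$ in Theorem 6 gives the lower bound $(1-\varepsilon)n$ with bounded degree and $O(\log n)$ layers, the constants now depending on $\varepsilon$.

For connected edge-graphlets under $\mathsf{hom}$, $\mathsf{sub}$ or $\mathsf{ind}$, this depth is of optimal order on bounded-degree graphs. Indeed, after $T$ layers the embedding of $v$ depends only on the ball of radius $T+q$ around $v$. At maximum degree $\Delta\ge2$ this ball has at most $\Delta^{T+q+1}$ vertices. It is the largest induced subgraph rooted at $v$ in which all vertices are within that distance of the root, so induced counts of that size determine it.

Can a constant number of layers force cost $n-o(n)$ when degrees are unbounded? And can the error term $O(n/\log n)$ be reduced? Ours comes from a sign gadget whose size is exponential in $t$.

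## A APPENDIX

### A.1 The common construction

**Proof of Lemma 2.** The indicator that a mapping $h$ satisfies $\psi$ is a polynomial in the 0/1 variables $[h(p)=h(p')]$ and $[h(p)h(p')\in E_G]$. Summing a monomial over all $h$ counts the homomorphisms from the graph on $V_Q$ that has the indicated edges and identifications. Discard graphs with loops and collect isomorphic terms. If $\bar v$ is an edge, first multiply by $[h(r_1)h(r_2)\in E_G]=1$. □

Fix integers $t\ge3$ and $m\ge qt$, and put

$$L:=2^t,\qquad K:=m(t-2)L,\qquad\lambda:=q2^q.$$

Note that $q<K$.

**The core.** A *sign gadget* has *terminals* $p_1,\dots,p_t$ and *cells* $\pm e_S$ for $S\subseteq[t]$. Here $e_S$ is the exterior product of the symbols $e_i$, $i\in S$, in increasing order, with the rule $e_i\wedge e_j=-e_j\wedge e_i$. A cell $z=\pm e_S$ has *index set* $S$. It is adjacent to $p_i$ for $i\in S$, and to the cell $z\wedge e_i$ for $i\notin S$. We call $+e_\emptyset$ the *start cell*. Each transposition of $[t]$ induces an automorphism of the gadget that fixes the start cell and exchanges $+e_{[t]}$ with $-e_{[t]}$.

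Take $m$ sign gadgets, with terminals $p_{\beta,i}$ for $\beta\in[m]$ and $i\in[t]$. Take also a rooted tree of height $\lceil\log_2m\rceil$ whose leaves are the gadgets and whose inner nodes have two children each. Every node $\nu$ gets two vertices $\nu^+,\nu^-$. For a leaf, these are its cells $+e_{[t]}$ and $-e_{[t]}$. For an inner node they are new vertices, called *relays*.

For an inner node $\nu$ with children $\nu_1,\nu_2$, add four *gates*, one for each pair of signs $(s_1,s_2)$. This gate is adjacent to $\nu_1^{s_1}$, $\nu_2^{s_2}$ and $\nu^{s_1s_2}$. The resulting graph is the *core*, and the two relays of the root are its *outputs*. It has the following property:

> $(*)$ For all $\beta$ and $i<j$, there is an involutive automorphism $\alpha_{\beta,i,j}$ that exchanges $p_{\beta,i}$ and $p_{\beta,j}$, fixes all other terminals, and exchanges the outputs.

To obtain it, apply the transposition $(i\,j)$ in gadget $\beta$. At each proper ancestor of $\beta$, exchange the two relays and negate the gate coordinate of the child leading to $\beta$.

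**The frame.** Take a *left core* with outputs $a^\pm$ and a *right core* with outputs $b^\pm$. Join the two copies of $p_{\beta,i}$ by a path with $L+i$ new inner vertices, called a *wire*. The $t$ wires with the same $\beta$ form a *bundle*.

Terminals, start cells, other cells and gates, on either side, make up eight *roles*, which we number $1,\dots,8$. Attach $\rho\lambda$ pendant vertices to each vertex of role $\rho$, and count them as part of its core. All remaining vertices, including relays and pendant vertices, have role $0$. The automorphisms in $(*)$ preserve roles, so $(*)$ still holds. We call the resulting graph the *frame*.

**Links.** Consider a graph $\Lambda$ of size at most $\lambda$, with disjoint vertex sets $\Lambda_1,\Lambda_2$ and non-empty sets

$$X=X_+\sqcup X_-\subseteq\Lambda_1,\qquad Y=Y_+\sqcup Y_-\subseteq\Lambda_2.$$

A *twist* is an automorphism of $\Lambda$ that preserves $\Lambda_1$ and $\Lambda_2$, exchanges $X_+$ with $X_-$, and exchanges $Y_+$ with $Y_-$. We call $\Lambda$ a *link* if it has a twist and each vertex outside $\Lambda_1\cup\Lambda_2$ is fixed by some twist. A link is *open* if it has no edges between $\Lambda_1$ and $\Lambda_2$, and *complete* if it has all of them.

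For signs $\sigma,\tau$, let $G_{\sigma,\tau}$ be the disjoint union of the frame and $\Lambda$, together with all edges from $X_s$ to $a^{\sigma s}$ and from $Y_s$ to $b^{\tau s}$, for both signs $s$. Our two graphs are

$$G:=G_{+,+}\qquad\text{and}\qquad H:=G_{+,-}.$$

A twist, extended by the identity on the frame, is an isomorphism $G_{\sigma,\tau}\to G_{-\sigma,-\tau}$. In each of the four graphs, $A^s$ and $B^s$ denote the sets of link vertices adjacent to $a^s$ and $b^s$, respectively.

**Lemma 8.** Let $F$ be a graphlet of size less than $K$, and let $\bar v$ be a vertex, an edge, or a pair of link vertices. If $\bar v$ avoids the left core, then $\mathsf{hom}(F,G_{\sigma,\tau}^{\bar v})$ does not depend on $\sigma$. If $\bar v$ avoids the right core, it does not depend on $\tau$. The same holds for counts under any local condition.

*Proof.* By symmetry and Lemma 2, it suffices to prove the first claim. Let $h:F\to G_{\sigma,\tau}$ be a homomorphism sending the roots to $\bar v$. Consider the subgraph of $F$ induced by the vertices mapped to inner vertices of wires, and call its components *pieces*. Each piece is mapped into a single wire.

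A wire is *busy* if it receives a piece that contains a root or has at least $L$ vertices. At most one wire is busy for the first reason, and fewer than $K/L=m(t-2)$ are busy for the second. Hence some bundle has two wires that are not busy. Choose the lexicographically first such $(\beta,i,j)$ with $i<j$.

Call a piece in one of these two wires *anchored* if it has a neighbor in $F$ that is mapped into the left core. Number the inner vertices of each wire $1,2,\dots$ from the left. An anchored piece is connected, has fewer than $L$ vertices and uses position $1$. It therefore uses only positions below $L$. These positions exist in both wires, and every outside neighbor of the piece is mapped to the left terminal of its wire.

Define $h'$ by modifying $h$ as follows:

- apply $\alpha_{\beta,i,j}$ to all images in the left core; and
- move every anchored piece to the same positions in the other of the two wires.

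We check that $h'$ is a homomorphism to $G_{-\sigma,\tau}$. Edges mapped within the left core, and edges within a piece, are preserved. For an edge mapped between a left terminal and a wire, either both images move to the other wire or neither moves. An edge mapped between $a^{\sigma s}$ and $X_s$ is now mapped between $a^{-\sigma s}$ and $X_s$, as required. All other edges keep their images, and so do the roots.

Finally, $h'$ has the same pieces, busy wires and anchored pieces as $h$. Repeating the operation thus returns $h$, so $h\mapsto h'$ is a bijection. □

**Lemma 9.** Let $k<K$. For every link, $G$ and $H$ have the same multiset of $k$-graphlet degree vectors. If the link is complete, $\mathcal V_k$ does not distinguish them. If it is open, $\mathcal E_k$ does not distinguish them.

*Proof.* Call a vertex *left* if it lies in the left core or in $\Lambda_1$, and *right* if it lies in the right core or in $\Lambda_2$. Fix a network in the relevant class, and write $\ell_{\sigma,\tau}$ for its embeddings and edge labels on $G_{\sigma,\tau}$. We show by induction on $d$ that

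- $\ell^{(d)}_{\sigma,\tau}(v)$ is independent of $\sigma$ if $v$ is not left; and
- $\ell^{(d)}_{\sigma,\tau}(v)$ is independent of $\tau$ if $v$ is not right.

*Base case.* For $d=0$ this is Lemma 8, which holds for every link.

*Inductive step.* By symmetry, consider a vertex $v$ that is not right. Its neighborhood does not depend on $\tau$. Neither does its own embedding, nor the message from any neighbor that is not right, by the induction hypothesis and Lemma 8.

Let $N$ be the set of right neighbors of $v$, and suppose that $N\neq\emptyset$. Then $v$ is not in the left core, and we choose a twist $g$ with $g(N)=N$ as follows.

- If $v$ lies on a wire, any twist fixes $v$ and $N$ pointwise.
- If $v$ is a link vertex outside $\Lambda_1$, take a twist fixing $v$.
- If $v\in\Lambda_1$, then the link is complete and $N=\Lambda_2$. Take any twist.

For $u\in N$ we have

$$\ell^{(d)}_{\sigma,\tau}(u)=\ell^{(d)}_{-\sigma,-\tau}(gu)=\ell^{(d)}_{\sigma,-\tau}(gu),\tag{1}$$

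because $g$ is an isomorphism and $gu$ is not left. Edge labels are present only when the link is open, and in that case $gv=v$. Since $(v,gu)$ avoids the left core, Lemma 8 gives

$$\ell_{\sigma,\tau}(v,u)=\ell_{-\sigma,-\tau}(v,gu)=\ell_{\sigma,-\tau}(v,gu).$$

So the multiset of messages from $N$ is also independent of $\tau$. This completes the induction.

Equation (1) now holds for every right vertex $u$ and every twist $g$. The bijection $V_G\to V_H$ that applies a fixed twist to the right vertices, and fixes all other vertices, therefore preserves embeddings. The statement on graphlet degree vectors needs only $d=0$. □

**Lemma 10.** There is a plain MPNN with $O(2^t+\log m)$ layers that, in every $G_{\sigma,\tau}$, decides for each vertex whether it belongs to $A^+$, $A^-$, $B^+$ or $B^-$.

*Proof.* The network works in five stages.

1. In two layers, each vertex computes its role. This is its number of degree-one neighbors, divided by $\lambda$ and rounded down; link vertices obtain $0$. Relays are then recognized as the vertices of role $0$ and degree at least two that are adjacent to a gate. They learn their side from that gate.
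2. In $L+t+1$ layers, each terminal finds its distance to a terminal of the other side along vertices of role $0$. The only such path is its wire, so $p_{\beta,i}$ learns $i$. In one more layer, each cell learns its index set.
3. Mark the start cells. For $j=1,\dots,t$, mark each cell with index set $[j]$ that is adjacent to a marked cell with index set $[j-1]$. Since $e_{[j-1]}\wedge e_j=e_{[j]}$, exactly the cells $+e_{[j]}$ are marked.
4. For $2\lceil\log_2m\rceil$ layers, mark each gate with two marked neighbors and each relay adjacent to a marked gate. A gate with two neighbors of the form $\nu^+$ has three, so no vertex $\nu^-$ is ever marked. By induction on the height of $\nu$, every $\nu^+$ is marked.
5. The outputs are the only relays with neighbors other than gates. Hence $A^+$ consists of the non-gate neighbors of marked left relays, and $A^-$ of those of unmarked left relays. The sets $B^\pm$ are found in the same way. □

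**Links over a graphlet.** Let $R$ be a pair-graphlet with distinct roots, and let $U$ be its set of non-root vertices. A *link over $R$* is a link with a homomorphism $\pi:\Lambda\to R$ such that $X=\pi^{-1}(r_1)$ and $Y=\pi^{-1}(r_2)$, and such that the required twists can be chosen to preserve each fiber of $\pi$.

For $I\subseteq U$, deleting the fibers over $U\setminus I$ leaves a link, which is open or complete whenever $\Lambda$ is. Let $G_I$ and $H_I$ be its two graphs, built on the same frame. For $x\in X$ and $y\in Y$, let $\mathsf{sec}(x,y)$ be the number of *sections* through $x$ and $y$. These are the homomorphisms $h:R\to\Lambda$ with $\pi\circ h=\mathrm{id}$, $h(r_1)=x$ and $h(r_2)=y$.

**Lemma 11.** Let $F$ be a pair-graphlet with distinct roots. Suppose that $F$ has fewer vertices than $R$, or equally many vertices and at least as many edges. Then

$$\sum_{I\subseteq U}(-1)^{|U\setminus I|}\,\mathsf{hom}(F,G_I^{x,y})=\begin{cases}\mathsf{aut}(R)\,\mathsf{sec}(x,y)&\text{if }F\cong R,\\0&\text{otherwise,}\end{cases}$$

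where $\mathsf{aut}(R)$ is the number of automorphisms of $R$ that fix both roots.

*Proof.* By inclusion-exclusion, the sum counts the homomorphisms $h:F\to G_U^{x,y}$ whose image meets the fiber of every $w\in U$. Since $F$ has at most $|U|$ non-root vertices, such an $h$ sends exactly one of them into each of these fibers. Thus $\pi\circ h$ is a bijective homomorphism $F\to R$ that preserves the roots. By the assumption on edges, it is an isomorphism. For $F=R$, the maps counted are therefore exactly the compositions of an automorphism with a section. □

**Choosing the parameters.** Before pendant vertices are added, a core has at most $m(t+2L+6)\le4mL$ vertices. The wires have at most $m(t+1)L$ inner vertices in total. Hence $G$ and $H$ have size at most $m(t+c)L$, where $c:=65\lambda+9$. Their maximum degree is at most $L+2+8\lambda$.

Given $n\ge Ct^22^t$, put $m:=\lfloor n/((t+c)L)\rfloor$. For $C\ge q(c+1)$ we have $m\ge qt$, as assumed above, and the graphs have size at most $n$. Moreover,

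$$n-K<(m+1)(t+c)L-m(t-2)L\le(2c+3)mL\le(2c+3)\frac nt.$$

So, if also $C\ge2c+3$, every $k\le(1-C/t)n$ is less than $K$.

To prove Theorem 6, it now suffices to find a complete link (for Theorem 3) or an open link (for Theorem 4) whose two graphs the stronger model distinguishes in one layer after those of Lemma 10. Lemma 9 supplies the other half.

### A.2 Proofs for edge-graphlets

**The bounded case of Theorem 3.** If the root edge of $F$ is a bridge, deleting it splits $F$ into two disjoint vertex-graphlets $F_1,F_2$. Components without a root are assigned to $F_1$. For every edge $vu$ of a graph $G$,

$$\mathsf{hom}(F,G^{v,u})=\mathsf{hom}(F_1,G^v)\,\mathsf{hom}(F_2,G^u).\tag{2}$$

Use all these $F_1,F_2$ as vertex-graphlets. Every edge label is then a function of the initial embeddings of its endpoints. A network that retains these embeddings can reconstruct the labels in each layer. □

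**Theorem 6 for edge-graphlets.** Choose $Q\in\mathcal Q$ whose expansion $\sum_Fc_F\,\mathsf{hom}(F,\cdot)$ contains a graphlet with its root edge on a cycle. Among such graphlets in this expansion, let $R$ have the most vertices and, subject to that, the fewest edges.

Define $\Lambda$ on $V_R\times\mathbb Z_4$, and write $x_j:=(r_1,j)$ and $y_j:=(r_2,j)$. Its edges are, for all $j,j'\in\mathbb Z_4$:

- $(w,j)(w',j)$, for each edge $ww'$ between non-roots;
- $(r,j)(w,j)$ and $(r,j)(w,j+1)$, for each edge between a root $r$ and a non-root $w$; and
- $x_jy_{j'}$.

Put $X_+:=\{x_0,x_2\}$ and $X_-:=\{x_1,x_3\}$, define $Y_\pm$ likewise, and let $\Lambda_1:=X$ and $\Lambda_2:=Y$. For $i\in\mathbb Z_4$, the reflection

$$g_i:\quad x_j\mapsto x_{i-j},\qquad y_j\mapsto y_{i-j},\qquad(w,j)\mapsto(w,i+1-j)\quad(w\in U)$$

is an automorphism. It is a twist when $i$ is odd, and $g_{2j-1}$ fixes $(w,j)$. Since $4q\le\lambda$, the graph $\Lambda$ is a complete link over $R$.

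The section $w\mapsto(w,0)$ shows that $\mathsf{sec}(x_0,y_0)>0$. On the other hand, $R$ has a path from $r_1$ to $r_2$ with at least one inner vertex. A section gives all inner vertices of this path the same second coordinate $j$. Adjacency to $x_0$ forces $j\in\{0,1\}$, and adjacency to $y_2$ forces $j\in\{2,3\}$. Hence $\mathsf{sec}(x_0,y_2)=0$.

Now consider

$$\delta_I:=\#\psi(Q,G_I^{x_0,y_0})-\#\psi(Q,G_I^{x_0,y_2}).$$

Adding $2$ to all second coordinates, and fixing the frame, is an automorphism of $G_I$ that maps $y_0$ to $y_2$. By (2), graphlets whose root edge is a bridge thus contribute nothing to $\delta_I$. Lemma 11 applies to all other graphlets in the expansion and gives

$$\sum_{I\subseteq U}(-1)^{|U\setminus I|}\delta_I=c_R\,\mathsf{aut}(R)\,\mathsf{sec}(x_0,y_0)\ne0.$$

Fix $I$ with $\delta_I\ne0$. In $G_I$, the vertex $x_0\in A^+$ has two different labels on its edges to $B^+=\{y_0,y_2\}$. In $H_I$ we have $B^+=\{y_1,y_3\}$, and $g_0$ is an automorphism of $H_I$ that exchanges these two vertices and fixes $A^+=\{x_0,x_2\}$ pointwise. So no vertex of $A^+$ has two different labels on its edges to $B^+$.

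One layer after those of Lemma 10, followed by the readout, therefore distinguishes $G_I$ from $H_I$. □

### A.3 Proofs for extended neighborhoods

Let $G$ and $H$ be any two graphs that $\mathcal E_q$ does not distinguish. Run color refinement on both simultaneously, with the homomorphism counts of all vertex- and edge-graphlets of size at most $q$ as labels. Let $\chi$ be the stable coloring of $V_G\sqcup V_H$. A network in $\mathcal E_q$ with injective layers computes $\chi$, so each color occurs equally often in $G$ and $H$.

Let $W$ be the space of real vectors on $V_G\sqcup V_H$ that are constant on color classes. It is closed under pointwise products, and each of its members has the same sum over $V_G$ as over $V_H$. For a pair-graphlet $F$, let $M_F$ be the block-diagonal matrix with entries $\mathsf{hom}(F,G^{v,u})$ and $\mathsf{hom}(F,H^{v,u})$.

**Lemma 12.** If $F$ is tame and has size at most $q$, then $M_FW\subseteq W$.

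*Proof.* For an edge-graphlet this follows from the stability of $\chi$. For a chain, $M_F=M_{F_1}\cdots M_{F_s}$. If the roots coincide, $M_F$ is diagonal and its diagonal lies in $W$.

If the roots lie in different components, write $F$ as a disjoint union of vertex-graphlets $F_1,F_2$. For $z\in W$ and $v\in V_G$,

$$(M_Fz)(v)=\mathsf{hom}(F_1,G^v)\sum_{u\in V_G}\mathsf{hom}(F_2,G^u)z(u),$$

and similarly in $H$. The first factor depends only on $\chi(v)$, and the sum is the same in both graphs. □

**The bounded case of Theorem 4.** Suppose that $\mathcal E_q$ does not distinguish $G$ and $H$. By Lemma 12, the adjacency matrix and the matrices of multiplicities $\#\psi(Q,\cdot)$ all preserve $W$. Apply them to the indicator vector of a color class. This shows that the number of ordinary or extended neighbors of $v$ in that class depends only on $\chi(v)$.

By induction on the layers, the embeddings of any $\text{MPNN}^{+\mathcal Q_\psi}$ are constant on color classes. Its readouts on $G$ and $H$ therefore agree. □

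**Theorem 6 for extended neighborhoods.** Choose $Q\in\mathcal Q$ whose expansion contains a graphlet that is not tame. Among the non-tame graphlets in this expansion, let $R$ have the most vertices and, subject to that, the fewest edges. Its roots are distinct and lie in the same component.

Let $Z$ be the set of vertices that lie on every path from $r_1$ to $r_2$. Let $Z_1$ be the component of $r_1$ in $R[Z]$, and put $Z_2:=Z\setminus Z_1$.

We claim that $r_2\in Z_2$. Otherwise $R[Z]$ has a path $r_1=u_0,u_1,\dots,u_s=r_2$. Suppose that $u_i$ and $u_j$, with $j\ge i+2$, were adjacent, or were both adjacent to one component of $R-\{u_0,\dots,u_s\}$. Then some path between the roots would avoid $u_{i+1}\in Z$, which is impossible. So the path has no chords, and each such component can be assigned to an edge $u_iu_{i+1}$ that contains all its outside neighbors. This makes $R$ a chain, a contradiction.

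Let $E(w)$ be the set of edges of $R$ at $w$. The vertices of $\Lambda$ are the pairs $(w,S)$ with $S\subseteq E(w)$, where $|S|$ must be even unless $w$ is a root. Two vertices $(w,S)$ and $(w',S')$ are adjacent if $ww'\in E_R$ and this edge lies in both of $S,S'$ or in neither. Put $\pi(w,S):=w$ and $\Lambda_i:=\pi^{-1}(Z_i)$. Split the fibers $X$ and $Y$ of the roots according to the sign $(-1)^{|S|}$.

Every path $P$ from $r_1$ to $r_2$ defines a twist

$$(w,S)\mapsto\bigl(w,\;S\mathbin{\triangle}(E_P\cap E(w))\bigr),$$

which fixes the fibers of all vertices off $P$ pointwise. Each $w\notin Z$ is avoided by some such path. Furthermore, no edge joins $Z_1$ to $Z_2$, and $\Lambda$ has size at most $q2^{q-1}$. So $\Lambda$ is an open link over $R$.

Sections correspond to edge sets of $R$ with even degree at every non-root. In such a set, the degrees of the two roots have the same parity. Hence $\mathsf{sec}(x,y)>0$ only if $x$ and $y$ have the same sign. The empty set gives at least one section.

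On $G_I$ and $H_I$, define $z:=\mathbf 1_{A^+}-\mathbf 1_{A^-}$ and $z':=\mathbf 1_{B^+}-\mathbf 1_{B^-}$. For $\Gamma\in\{G_I,H_I\}$ and a pair-graphlet $F$ of size at most $q$, let

$$\Phi(F,\Gamma):=\sum_{x\in X,\;y\in Y}z(x)\,\mathsf{hom}(F,\Gamma^{x,y})\,z'(y).$$

By Lemma 8, the homomorphism counts in this sum agree in the two graphs. The vector $z$ agrees as well, whereas $z'$ changes sign. Thus

$$\Phi(F,H_I)=-\Phi(F,G_I).\tag{3}$$

By Lemma 9, $\mathcal E_q$ does not distinguish $G_I$ and $H_I$, so Lemma 12 applies to this pair. By Lemma 10, both $z$ and $z'$ lie in $W$. For tame $F$, the pointwise product of $z$ and $M_Fz'$ then lies in $W$, which gives $\Phi(F,G_I)=\Phi(F,H_I)$. By (3), both values are zero.

Put $\delta_I:=\sum_Fc_F\,\Phi(F,G_I)$, summing over the expansion of $Q$. Only non-tame graphlets contribute, and Lemma 11 applies to all of them. With $z,z'$ taken in $G_U$, we obtain

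$$\sum_{I\subseteq U}(-1)^{|U\setminus I|}\delta_I=c_R\,\mathsf{aut}(R)\sum_{x\in X,\;y\in Y}z(x)z'(y)\,\mathsf{sec}(x,y)\ne0,$$

since all terms of the last sum are non-negative and at least one is positive.

Fix $I$ with $\delta_I\ne0$. After the layers of Lemma 10, one layer of an $\text{MPNN}^{+\mathcal Q_\psi}$ computes $z(v)\sum_u\#\psi(Q,\Gamma^{v,u})z'(u)$ at each vertex $v$. Summing over $v$ gives $\delta_I$ on $G_I$ and, by (3), $-\delta_I$ on $H_I$. □

This completes the proofs of Theorems 3, 4 and 6.

### A.4 Details on the examples

**Proof of Corollary 5.** Under $\mathsf{hom}$, the support is $\{Q\}$.

Under $\mathsf{sub}$, Möbius inversion over the partitions $\theta$ of $V_Q$ gives (Lovász, 2012; Curticapean et al., 2017)

$$\#\mathsf{sub}(Q,\cdot)=\sum_\theta(-1)^{|V_Q|-|\theta|}\prod_{S\in\theta}(|S|-1)!\;\mathsf{hom}(Q/\theta,\cdot).$$

Isomorphic quotients have the same sign, so the support consists of all loopless quotients of $Q$. The loopless quotients of a star are stars, in which every edge is a bridge.

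Now suppose that $Q$ is not a star. If its root edge lies on a cycle, we are done. Otherwise, deleting that edge leaves two components. If both have at least two vertices, identify a non-root neighbor of $r_1$ with a non-root neighbor of $r_2$. If, say, $r_2$ is alone in its component, then the other component contains a path $r_1,w,w'$, and we identify $w'$ with $r_2$. In both cases the quotient is loopless and has its root edge on a triangle.

Under $\mathsf{ind}$, the polynomial in the proof of Lemma 2 is

$$\prod_{pp'\in E_Q}[h(p)h(p')\in E_G]\prod_{pp'\notin E_Q}\bigl(1-[h(p)h(p')\in E_G]\bigr)\bigl(1-[h(p)=h(p')]\bigr),$$

where the products range over pairs of distinct vertices. Exactly one monomial yields the complete graph on $V_Q$, and its coefficient is $\pm1$. For $|V_Q|\ge3$, the root edge of that graph lies on a cycle. For $|V_Q|=2$, the support is a single edge.

Finally, the 4-cycle rooted at opposite corners has coefficient $1$ in its own expansion under each of the three conditions. It is not tame, since it is connected, has no cut vertex, and has distinct non-adjacent roots. □

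**Proof of Proposition 7.** Take $q=4$ and $t=\lfloor\frac12\log_2n\rfloor$, with the other parameters as in Appendix A.1, and let $k:=K-1$.

1. Let $\Lambda$ consist of two disjoint edges $x_+y_+$ and $x_-y_-$, with $X_s=\{x_s\}$, $Y_s=\{y_s\}$, $\Lambda_1=X$ and $\Lambda_2=Y$. Exchanging the two edges is a twist, so Lemma 9 shows that the multisets of graphlet degree vectors agree. There is an edge between $A^+$ and $B^+$ in $G$ but not in $H$. By Lemma 10, a plain MPNN detects this.

2. Let $\Lambda$ be the open link of Appendix A.3 over the 4-cycle rooted at opposite corners. By Lemma 9, $\mathcal E_k$ does not distinguish $G$ and $H$. Each vertex of $X$ or $Y$ is described by two bits, one for each path between the roots. Vertices $x\in X$ and $y\in Y$ are at distance two exactly when they agree in at least one bit. So each $x$ is at distance two from one vertex of $Y$ of its own sign and from two of the opposite sign. A vertex of $A^+$ thus finds one vertex of $B^+$ at distance two in $G$, and two in $H$. Together with Lemma 10, this distinguishes the graphs. □
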